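\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newcommand*{\Mat}[1]{\boldsymbol{#1}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\e}{\mathrm{e}}
\newcommand*{\imag}{\mathrm{i}}
\newcommand*{\diff}{\mathrm{d}}
\newcommand*{\fro}{\mathrm{F}}
\newcommand*{\I}{\mathcal{I}}

\title{A Short Proof of the Li--Liu Error Bound for\\ Type-III Nonuniform Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Liu approximate a type-III nonuniform discrete Fourier transform~(NUDFT) matrix by a type-II NUDFT matrix times a matrix of Fourier coefficients.
For uniform random sample points and frequencies within \(\alpha<1/2\) of consecutive integers, they show that the error has mean zero and bound its expected squared Frobenius norm.
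We give a shorter proof with the same constant.
The mean-square error of an entry is the sum of the residues of one elementary function in a strip, and the bound is the triangle inequality on the edges of that strip.
No infinite series, Parseval identity, or tail estimate is used.
Under the same assumptions, when \(\alpha\) is fixed and both matrices have \(N\) columns, the proof also bounds the expected squared relative error by \(O(N^{-1}\log N)\).
The original bound does not decay with \(N\) in this case.
\end{abstract}

\section{Introduction} \label{sec:introduction}

This paper concerns an error bound for the \textit{nonuniform discrete Fourier transform}~(NUDFT), whose matrix is
\begin{equation} \label{eq:A}
    \Mat{A}(j,k)=\e^{-2\pi\imag x_j\omega_k},\qquad 0\le j\le M-1,\quad 0\le k\le N-1.
\end{equation}
Here \(x_j\in[0,1)\) are the \textit{sample points} and \(\omega_k\in\mathbb{R}\) are the \textit{frequencies}.
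The transform is of type II if the frequencies are consecutive integers, and of type III if neither set of points is required to be equispaced.

Both types can be applied quickly~\cite{DR}, but inversion is harder.
Wilber, Epperly, and Barnett~\cite{WEB} built a fast direct solver for type II from hierarchically semiseparable~(HSS) matrices.
Li and Liu~\cite{LL} extended it to type III through a decomposition \(\Mat{A}=\Mat{B}\Mat{Q}+\Mat{E}\).
The type-II matrix \(\Mat{B}\) has the frequencies \(-S,\dotsc,N-1+S\) for an integer \(S\ge0\), and \(\Mat{Q}\) holds Fourier coefficients.
Their theoretical result~\cite[Proposition~3.1]{LL} states that, if the \(x_j\) are i.i.d.\ uniform on \([0,1)\) and \(|\omega_k-k|\le\alpha<1/2\), then
\begin{equation} \label{eq:LL}
    \Ex\Mat{E}=\Mat{0}
    \qquad\text{and}\qquad
    \Ex\|\Mat{E}\|_{\fro}^2\le\frac{2\sin^2(\pi\alpha)}{\pi^2(S+1/2-\alpha)}\,\|\Mat{A}\|_{\fro}^2 .
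\end{equation}
We know of no other proof of~\eqref{eq:LL} in the literature.

Related estimates are classical in sampling theory, where tails of sums of powers of the sinc function control the truncation error of the cardinal series~\cite{Jagerman,OP}.
Writing a truncation error as a contour integral goes back to Hermite's remainder formula for interpolation, and it has been applied to sampling series in~\cite{YT,TSM}.
The closest formula to the one used here is the integral representation of the Hurwitz zeta function with kernel \(\cosh^{-2}(\pi y)\).
It is due to Jensen for the Riemann zeta function, and a general proof by residues is given by Johansson and Blagouchine~\cite[Theorem~1]{JB}.
Our identity~\eqref{eq:contour} is equivalent to the case \(s=2\) of that theorem combined with Euler's partial fraction expansion of \(\sin^{-2}(\pi z)\).
We claim no novelty for the identity or the technique, and none of these results is assumed below.

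\subsection{Contributions}

We prove~\eqref{eq:LL} by one application of the residue theorem followed by the triangle inequality.
The proof works directly with the finite sum that defines \(\Mat{B}\Mat{Q}\).
It also explains the constant: \(S+1/2-\alpha\) is the distance from the interval \([-\alpha,N-1+\alpha]\), which contains the frequencies, to the contour.

Under the same assumptions, the proof replaces \(1/(S+1/2-\alpha)\) by a smaller average.
For fixed \(\alpha\) and \(S=0\), the case used by the solver in~\cite{LL}, the expected squared relative error is then \(O(N^{-1}\log N)\).
This rate is attained when \(\omega_k=k+\alpha\) with \(0<\alpha<1/2\).
The HSS ranks, which are studied empirically in~\cite{LL}, are not considered here.

\subsection{Organization}

Section~\ref{sec:preliminaries} fixes the notation and recalls the earlier argument.
The new proof is in section~\ref{sec:proof}.
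Section~\ref{sec:sharpness} shows that the bound is asymptotically sharp, and section~\ref{sec:conclusions} concludes.

\section{Preliminaries} \label{sec:preliminaries}

\subsection{The approximation} \label{subsec:approximation}

Let \(M,N\ge1\) and \(S\ge0\) be integers, and let \(\I=\{-S,\dotsc,N-1+S\}\).
With \(\Mat{A}\) as in~\eqref{eq:A} and \(\ell\in\I\), define
\begin{equation} \label{eq:BQE}
    \Mat{B}(j,\ell)=\e^{-2\pi\imag x_j\ell},\qquad
    \Mat{Q}(\ell,k)=\int_0^1\e^{2\pi\imag(\ell-\omega_k)x}\,\diff x,\qquad
    \Mat{E}=\Mat{A}-\Mat{B}\Mat{Q}.
\end{equation}
In~\cite{LL}, \(N\) is even and \(\I\) is specified by an integer \(\sigma\ge1\).
That setting is the case \(S=(\sigma-1)N/2\).

Throughout, each \(x_j\) is uniformly distributed on \([0,1)\), and the frequencies are deterministic with \(|\omega_k-k|\le\alpha\) for some \(\alpha\in[0,1/2)\).
Independence of the \(x_j\) is not needed.
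We write
\begin{equation*}
    d=S+1/2-\alpha>0 .
\end{equation*}

\subsection{The argument of Li and Liu} \label{subsec:earlier}

The derivation in~\cite[section~3.1]{LL} expands \(\e^{-2\pi\imag\omega_kx}\) in the full Fourier basis of \(L^2[0,1]\).
Parseval's identity turns the squared error into an infinite series.
This series is split into two tails, which are reindexed and majorized by a common series.
Convexity compares each term with an integral over a unit interval, and the resulting improper integral is evaluated.
Finally, the mean and the second moment of \(\Mat{E}\) are computed from the Fourier series of its entries.
The convexity step can also be written as the familiar telescoping inequality \(t^{-2}\le(t-1/2)^{-1}-(t+1/2)^{-1}\) for \(t>1/2\), but the other steps remain.

\section{A short proof of the error bound} \label{sec:proof}

\subsection{Derivation} \label{subsec:derivation}

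Fix \(j\) and \(k\), and write \(\omega=\omega_k\).
If \(\omega\) is an integer, then \(\Mat{E}(j,k)=0\), so assume that it is not.

For the inner product \(\Ex[X\overline{Y}]\), the random variables \(\Mat{B}(j,\ell)\) are orthonormal, and the unit vector \(\Mat{A}(j,k)\) has the coefficients \(\Mat{Q}(\ell,k)\) along them.
Thus \(\Mat{E}(j,k)\) is orthogonal to each of them.
Since \(\Mat{B}(j,0)=1\), we get \(\Ex\Mat{E}(j,k)=0\), and the Pythagorean theorem gives
\begin{equation} \label{eq:pythagoras}
    \Ex|\Mat{E}(j,k)|^2=1-\sum_{\ell\in\I}|\Mat{Q}(\ell,k)|^2
    =1-\sum_{\ell\in\I}\frac{\sin^2(\pi\omega)}{\pi^2(\ell-\omega)^2}.
\end{equation}

The right-hand side is the sum of the residues of
\begin{equation*}
    F(z)=\frac{\sin^2(\pi\omega)}{(z-\omega)\sin^2(\pi z)}
    \qquad\text{in the strip}\qquad
    -S-\tfrac12<\operatorname{Re}z<N+S-\tfrac12 .
\end{equation*}
Indeed, the pole at \(\omega\) contributes \(1\), and the pole at \(\ell\in\I\) contributes \(-\sin^2(\pi\omega)/(\pi^2(\ell-\omega)^2)\) because \(\sin^{-2}(\pi z)=\pi^{-2}(z-\ell)^{-2}+O(1)\) there.
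Put \(y=\operatorname{Im}z\).
On both edges of the strip \(\sin^2(\pi z)=\cosh^2(\pi y)\), and \(F\to0\) uniformly as \(|y|\to\infty\) because \(|\sin(\pi z)|\ge|\sinh(\pi y)|\).
The residue theorem on tall rectangles therefore gives
\begin{equation} \label{eq:contour}
    \Ex|\Mat{E}(j,k)|^2
    =\frac{\sin^2(\pi\omega)}{2\pi}\int_{-\infty}^{\infty}
    \biggl(\frac{1}{p_k-\imag y}+\frac{1}{q_k+\imag y}\biggr)\frac{\diff y}{\cosh^2(\pi y)},
\end{equation}
where \(p_k\ge d+k\) and \(q_k\ge d+N-1-k\) are the distances from \(\omega\) to the left and right edges.

Since \(\int_{-\infty}^{\infty}\cosh^{-2}(\pi y)\,\diff y=2/\pi\) and \(\sin^2(\pi\omega)\le\sin^2(\pi\alpha)\), the triangle inequality yields
\begin{equation*}
    \Ex|\Mat{E}(j,k)|^2\le\frac{\sin^2(\pi\alpha)}{\pi^2}\biggl(\frac{1}{d+k}+\frac{1}{d+N-1-k}\biggr).
\end{equation*}
Summing over \(j\) and \(k\), with \(\|\Mat{A}\|_{\fro}^2=MN\), proves the following result.

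\begin{proposition} \label{prop:main}
    Let \(\Mat{A}\) and \(\Mat{E}\) be given by~\eqref{eq:A} and~\eqref{eq:BQE} with an integer \(S\ge0\).
    Assume that each \(x_j\) is uniform on \([0,1)\) and that \(|\omega_k-k|\le\alpha<1/2\) for all \(k\).
    Then \(\Ex\Mat{E}=\Mat{0}\) and, with \(d=S+1/2-\alpha\),
    \begin{equation} \label{eq:main}
        \frac{\Ex\|\Mat{E}\|_{\fro}^2}{\|\Mat{A}\|_{\fro}^2}
        \le\frac{2\sin^2(\pi\alpha)}{\pi^2}\cdot\frac1N\sum_{m=0}^{N-1}\frac{1}{d+m}
        \le\frac{2\sin^2(\pi\alpha)}{\pi^2d}.
    \end{equation}
\end{proposition}

For \(S=(\sigma-1)N/2\), the outer inequality is exactly that of~\cite[Proposition~3.1]{LL}.

\subsection{Consequences and comparison}

The solver in~\cite{LL} uses \(\Mat{H}=\Mat{B}^{\dagger}\Mat{A}\) in place of \(\Mat{Q}\).
This matrix minimizes \(\|\Mat{A}-\Mat{B}\Mat{X}\|_{\fro}\) over \(\Mat{X}\) for every choice of sample points, so~\eqref{eq:main} also holds with \(\Mat{E}\) replaced by \(\Mat{A}-\Mat{B}\Mat{H}\).

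For \(S=0\) and fixed \(\alpha\), the middle term of~\eqref{eq:main} is \(O(N^{-1}\log N)\), whereas the last term does not depend on \(N\).
For example, at \(N=1024\) and \(\alpha=0.4\), the two terms are about \(3.1\times10^{-3}\) and \(1.8\).
This refinement could also be extracted from the argument in~\cite{LL} by estimating the two tails separately for each \(k\).

The earlier proof is itself short, and it has the merit of using only real variables.
The simplification here is in the number of steps.
The residue theorem takes the place of the completeness of the Fourier basis, and the triangle inequality takes the place of the whole tail analysis.
No series has to be shown to converge or be integrated term by term.
In fact, Parseval's identity for \(\e^{-2\pi\imag\omega x}\) is now a consequence: it follows from~\eqref{eq:pythagoras} and~\eqref{eq:main} by letting \(S\to\infty\).

\section{Sharpness of the bound} \label{sec:sharpness}

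This section is not needed for Proposition~\ref{prop:main}.
It shows how little the triangle inequality loses.
The left-hand side of~\eqref{eq:contour} is real, and for \(p>0\),
\begin{equation*}
    0\le\frac1p-\operatorname{Re}\frac{1}{p\pm\imag y}=\frac{y^2}{p(p^2+y^2)}\le\frac{y^2}{p^3}.
\end{equation*}
Since \(y^2\cosh^{-2}(\pi y)\) is integrable, taking real parts in~\eqref{eq:contour} gives
\begin{equation} \label{eq:asymptotic}
    \Ex|\Mat{E}(j,k)|^2=\frac{\sin^2(\pi\omega_k)}{\pi^2}\biggl(\frac{1}{p_k}+\frac{1}{q_k}+O\bigl(p_k^{-3}+q_k^{-3}\bigr)\biggr)
\end{equation}
with an absolute implied constant.

Now take \(\omega_k=k+\alpha\) with \(0<\alpha<1/2\) fixed, so that \(p_k=d+2\alpha+k\) and \(q_k=d+N-1-k\).
If \(N\) is fixed and \(S\to\infty\), then \(p_k/d\) and \(q_k/d\) tend to \(1\).
If \(S=0\) and \(N\to\infty\), then \(\sum_k1/p_k\) and \(\sum_k1/q_k\) are both \(\log N+O(1)\), while \(\sum_k(p_k^{-3}+q_k^{-3})\) stays bounded.
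Summing~\eqref{eq:asymptotic} in each case proves the next statement.

\begin{proposition} \label{prop:sharp}
    Assume that each \(x_j\) is uniform on \([0,1)\) and that \(\omega_k=k+\alpha\) for a fixed \(\alpha\in(0,1/2)\).
    Then
    \begin{equation*}
        \frac{\Ex\|\Mat{E}\|_{\fro}^2}{\|\Mat{A}\|_{\fro}^2}\sim\frac{2\sin^2(\pi\alpha)}{\pi^2}\times
        \begin{cases}
            1/d, & N\text{ fixed},\ S\to\infty,\\
            N^{-1}\log N, & S=0,\ N\to\infty.
        \end{cases}
    \end{equation*}
\end{proposition}

In particular, the factor \(2/\pi^2\) in~\eqref{eq:LL} cannot be reduced.
Proposition~\ref{prop:sharp} concerns \(\Mat{A}-\Mat{B}\Mat{Q}\) only and gives no lower bound for \(\Mat{A}-\Mat{B}\Mat{H}\).

\section{Conclusions and future work} \label{sec:conclusions}

For uniform random sample points and frequencies within \(\alpha<1/2\) of consecutive integers, the Li--Liu bound follows from the Pythagorean theorem and the direct estimate of one contour integral.
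The same integral gives the leading term of the error in the two regimes of Proposition~\ref{prop:sharp}.
Two questions are not addressed by this argument:
\begin{itemize}
    \item How much does the least-squares matrix \(\Mat{H}\) improve on \(\Mat{Q}\), as a function of \(M/N\)?
    \item What is the right bound for sample points on a perturbed grid, where the entries of a row of \(\Mat{B}\) need not be orthonormal random variables?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{DR}
A.~Dutt and V.~Rokhlin,
\textit{Fast Fourier transforms for nonequispaced data},
SIAM J. Sci. Comput., 14 (1993), pp.~1368--1393.

\bibitem{Jagerman}
D.~Jagerman,
\textit{Bounds for truncation error of the sampling expansion},
SIAM J. Appl. Math., 14 (1966), pp.~714--723.

\bibitem{JB}
F.~Johansson and I.~V.~Blagouchine,
\textit{Computing Stieltjes constants using complex integration},
Math. Comp., 88 (2019), pp.~1829--1850; arXiv:1804.01679.

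\bibitem{LL}
Y.~Li and J.~Liu,
\textit{A superfast direct solver for type-III inverse nonuniform discrete Fourier transform},
arXiv:2512.03733, 2025.

\bibitem{OP}
A.~Olenko and T.~K.~Pog\'any,
\textit{Universal truncation error upper bounds in sampling restoration},
arXiv:1307.3346.

\bibitem{TSM}
K.~Tanaka, M.~Sugihara, and K.~Murota,
\textit{Complex-analytic approach to the sinc-Gauss sampling formula},
Japan J. Indust. Appl. Math., 25 (2008), pp.~209--231.

\bibitem{WEB}
H.~Wilber, E.~N.~Epperly, and A.~H.~Barnett,
\textit{Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares},
SIAM J. Sci. Comput., 47 (2025), pp.~A1702--A1732.

\bibitem{YT}
K.~Yao and J.~B.~Thomas,
\textit{On truncation error bounds for sampling representations of band-limited signals},
IEEE Trans. Aerospace Electron. Systems, AES-2 (1966), pp.~640--647.

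\end{thebibliography}

\end{document}
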